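\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={5.7in,9in},centering]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\Hy{\mathcal H}
\newcommand\Gr{\mathcal G}
\newcommand\Lg{\mathcal L}
\newcommand\bs{\,\big/\,}
\newcommand\lh{\operatorname{lh}}
\newcommand\Succ{\operatorname{Succ}}
\newcommand\yes{\mathrm{yes}}
\newcommand\ph[1]{\smallskip\noindent\texttt{#1}}
\newcommand\qef{\hfill$\triangleleft$}

\title{The complexity of quantified primal logic:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantified primal logic, QPL, is a weak logic of information introduced by Gurevich and Blass.
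They proved that its entailment problem is complete for exponential time, and complete for polynomial time under any fixed bound on the number of quantifiers.
Most of their work goes into a locality theorem.

We give a simpler proof.
Once stray parameters have been renamed, locality follows from inspecting a single node of a minimal derivation, one that carries a longest nonlocal formula.
We also prove the two lower bounds directly, by one standard construction, so that the whole argument is self-contained.
\end{abstract}

\noindent\texttt{Keywords}: primal logic, subformula property, computational complexity

\section{Introduction}\label{s:intro}

The formulas of primal logic stand for pieces of information, and its rules say what can be obtained from the pieces at hand without hypothetical reasoning.
Thus $A$ and $A\to B$ yield $B$, and $B$ yields $A\to B$, but one may not assume $A$ temporarily in order to establish $A\to B$.

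Gurevich and Neeman \cite{GN} designed the propositional logic for access control.
Its entailment problem is solvable in linear time \cite{GN,CG}.
Behind this efficiency lies \emph{locality}: a derivation needs only pieces of its hypotheses and its conclusion.
Cotrini and Gurevich \cite{CG} give a simple proof of propositional locality.
Lahav and Zohar \cite{LZ1,LZ2} treat the logic and several of its extensions semantically, within a general theory of propositional sequent calculi.

Podgaits \cite{Podgaits} added the usual quantifier rules, which make entailment undecidable \cite[Appendix~C]{GB}.
Gurevich and Blass \cite{GB} restricted two of these rules to vacuous quantifiers.
They called their logic QPL and determined its complexity.

\begin{main}[Gurevich and Blass]\mbox{}
\begin{enumerate}
\item The entailment problem for QPL is EXPTime complete. Instances of length $n$ can be solved in time $O(n^n)$.
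\item For every fixed $k\ge0$, its restriction to instances with at most $k$ quantifiers is PTime complete.
\end{enumerate}
\end{main}

The only earlier proof that we know is the one in \cite{GB}, and its difficult part is locality.
After renaming parameters, that proof has three stages.
First, it removes each nonlocal axiom $C\to C$ by replacing all its instances with $\top$, inside every formula of the derivation, and verifying that all inferences survive (Lemmas~5.5 and~6.14 there).
Second, it analyzes paths of major premises and shows, by induction along such paths, that the premises of eliminations are local (Corollary~6.12 and Lemma~6.15).
Third, it propagates locality from the root to the leaves (Theorem~6.16).

We replace the three stages with one short argument, which rewrites no formula and follows no path.
A longest nonlocal formula in a minimal derivation has to be introduced and then immediately eliminated, and such a detour can be cut out.
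The axiom $C\to C$ counts as an introduction like any other: when modus ponens eliminates it, the conclusion merely repeats the minor premise.

The ingredients have a history.
We keep from \cite{GB} the renaming of parameters and the case-by-case examination of detours (Proposition~6.3 and Lemma~6.11 there), and we prove both below.
The latter is a form of Prawitz's inversion principle \cite{Prawitz}.
Choosing a longest formula that is not a subformula is also a known device.
We recall it from the work of D'Agostino, Finger, and Gabbay on introduction and elimination rules without discharge for classical propositional logic \cite{DFG,DA}.
The passage from locality to an algorithm follows McAllester \cite{McAllester} and Dowling and Gallier \cite{DG}.
For the lower bounds, \cite{GB} combines a conservativity lemma with two theorems on logic programming quoted from \cite{DEGV}.
We use instead a compact version of the Turing machine simulation behind those theorems, and claim no novelty for the method.

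Section~\ref{s:prelim} presents QPL, and \S\ref{s:local} proves locality.
The upper and lower bounds are in \S\ref{s:upper} and \S\ref{s:lower}.

\section{Preliminaries}\label{s:prelim}

\subsection{Formulas}

\ph{Language.}
A \emph{term} is a variable or a constant.
The atomic formulas are $\top$, $\bot$, and $R(t_1,\dots,t_j)$, where $R$ is a relation symbol of arity $j\ge0$ and the $t_i$ are terms.
Other formulas are formed with $\land,\lor,\to,\forall,\exists$.
We write $q$ for either quantifier.
Formulas that differ in the names of bound variables are different formulas.

\ph{Substitution.}
Given $A(x)$, we write $A(t)$ for the result of putting $t$ in place of the free occurrences of $x$.
The notation is used only if $t$ is \emph{substitutable}, meaning that none of the new occurrences of $t$ is bound.

\ph{Parameters.}
The \emph{parameters} of a formula are its constants and its free variables.
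If they all lie in a set $P$, we speak of a \emph{$P$-formula}.

\ph{Size.}
The \emph{length} $\lh(A)$ is the number of symbols in $A$, where a term or a relation symbol counts as one symbol.
So substitution preserves length.
The \emph{quantifier depth} of $A$ is the largest number of nested quantifiers in $A$.

\subsection{The calculus}

Here are the rules of QPL \cite[Appendix~B]{GB}, with premises to the left of the slash.
\[
\renewcommand\arraystretch{1.45}
\begin{array}{c@{\qquad}l@{\qquad}l}
 & \text{Introduction (I)} & \text{Elimination (E)}\\ \hline
\top & \top & \\
\bot & & \bot\bs A\\
\land & A,\,B\bs A\land B & A\land B\bs A\qquad A\land B\bs B\\
\lor & A\bs A\lor B\qquad B\bs A\lor B & A\lor A\bs A\\
\to & B\bs A\to B\qquad A\to A & A,\,A\to B\bs B\\
\forall & A\bs\forall xA\quad(x\text{ not free in }A) & \forall xA(x)\bs A(t)\\
\exists & A(t)\bs\exists xA(x) & \exists xA\bs A\quad(x\text{ not free in }A)
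\end{array}
\]
An \emph{inference} is an instance of a rule.
We regard the axioms $\top$ and $A\to A$ as introductions with no premises.
The premise $A$ of $\to$E is \emph{minor}; every other premise of an elimination is \emph{major}.

A \emph{derivation} of $Q$ from a set $\Hy$ of hypotheses is a finite tree labeled with formulas, with $Q$ at the root and the root at the bottom.
Each node either is a leaf carrying a hypothesis, or carries the conclusion of an inference whose premises are the labels of the nodes immediately above it.
If there is such a derivation, then $\Hy$ \emph{entails} $Q$, in symbols $\Hy\vdash Q$.
The derivation is \emph{minimal} if no derivation of $Q$ from $\Hy$ has fewer nodes.

\subsection{Algorithms}

The \emph{entailment problem} asks whether $\Hy\vdash Q$, for a given finite $\Hy$ and a given $Q$.
Time is measured on a random access machine.
We assume that the symbols of the input are numbered consecutively, which a polynomial-time preliminary pass can arrange.
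Hardness refers to many-one reductions, computed in polynomial time for EXPTime and in logarithmic space for PTime.

\section{Locality}\label{s:local}

Fix $\Hy$ and $Q$, and let $S=\Hy\cup\{Q\}$.
Fix also a constant $c$ and a set $P$ of terms that contains $c$ and all parameters of formulas in $S$.

\subsection{Parameters and components}

\begin{lemma}\label{l:par}
Any derivation of $Q$ from $\Hy$ can be relabeled to give a derivation of $Q$ from $\Hy$ that consists of $P$-formulas.
\end{lemma}

\begin{proof}
For a term $t$, let $t'=t$ if $t\in P$, and $t'=c$ otherwise.
For a formula $X$, obtain $X'$ by applying this map to all constants and all free occurrences of variables.
The map $X\mapsto X'$ fixes the members of $S$.
It commutes with the connectives and so preserves propositional inferences.

For the quantifier rules, write $(qxA(x))'=qxB(x)$.
Thus $B(x)$ comes from $A(x)$ by the same replacement, except that $x$ is left alone.
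If $x$ is not free in $A$, then $B=A'$ and $x$ is not free in $B$; hence $\forall$I and $\exists$E are preserved.
If $t$ is substitutable for $x$ in $A(x)$, then $t'$, being $t$ or a constant, is substitutable for $x$ in $B(x)$, and $(A(t))'=B(t')$; hence $\forall$E and $\exists$I are preserved.
\end{proof}

\begin{definition}\label{d:closure}
The \emph{components} of $A\land B$, of $A\lor B$, and of $A\to B$ are $A$ and $B$.
The components of $qxA(x)$ are the formulas $A(t)$ with $t\in P$ substitutable.
Atomic formulas have no components.
The \emph{closure} $\bar S$ is the least superset of $S$ that contains the components of its members.
A formula is \emph{local} if it belongs to $\bar S$. \qef
\end{definition}

A formula is longer than its components.
Further, in an inference that consists of $P$-formulas and is not an instance of $\bot$E,
\begin{itemize}
\item[(I)] the premises of an introduction are components of the conclusion;
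\item[(E)] the conclusion of an elimination, and its minor premise if any, are components of the major premise.
\end{itemize}
Only the quantifier rules call for a comment.
If $x$ is free in $A(x)$, then $t$ is a parameter of $A(t)$ and so lies in $P$.
If not, then $A(t)=A=A(c)$.

\subsection{A longest nonlocal formula}

\begin{lemma}[Inversion]\label{l:inv}
If $X$ is the conclusion of an introduction and the major premise of an elimination, then the conclusion of the elimination is a premise of one of the two inferences.
\end{lemma}

\begin{proof}
Since $\top$ has no elimination and $\bot$ has no introduction, there are five cases.
\begin{itemize}
\item $X=A\land B$. The elimination yields $A$ or $B$, and both are premises of the introduction.
\item $X=A\lor B$. The elimination requires $A=B$ and yields $A$, the premise of the introduction.
\item $X=A\to B$. The elimination yields $B$. This is the premise of the introduction, unless the introduction is an axiom. In that case $B=A$ is the minor premise of the elimination.
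\item $X=\forall xA$. The introduction has premise $A$ and requires that $x$ not be free in $A$. So the elimination yields $A$.
\item $X=\exists xA$. The elimination yields $A$ and requires that $x$ not be free in $A$. So the introduction has premise $A$. \qedhere
\end{itemize}
\end{proof}

\begin{theorem}[Locality]\label{t:local}
If a minimal derivation of $Q$ from $\Hy$ consists of $P$-formulas, then all its formulas are local.
Consequently, if $\Hy\vdash Q$, then some derivation of $Q$ from $\Hy$ consists of local formulas.
\end{theorem}

\begin{proof}
Suppose that the first claim fails, and choose a node $a$ whose label $X$ is a longest nonlocal formula of the derivation.
Then $X$ is not a component of any label: such a label would be longer than $X$, hence local, and $X$ would be local too.

Since $X\notin S$, there is an inference at $a$, and there is a node $b$ immediately below $a$.
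The inference at $a$ is not $\bot$E, or else we could omit $a$ and infer the label of $b$ directly from $\bot$.
By (I) and (E), therefore, $X$ is the conclusion of an introduction at $a$ and the major premise of an elimination at $b$.
By Lemma~\ref{l:inv}, the label of $b$ occurs again at a node above $b$.
Putting the subtree at that node in place of the subtree at $b$ gives a smaller derivation, a contradiction.

For the second claim, take a minimal derivation and relabel it by Lemma~\ref{l:par}.
It remains minimal, so the first claim applies.
\end{proof}

\begin{remark}
Every member of $\bar S$ is a $P$-subformula of $S$ in the sense of \cite{GB}.
So, with $P$ chosen as in that paper, we obtain its locality theorem.
The proviso about $P$-formulas is left implicit in the statement there, but it is needed: the derivation of $\exists xR(x)$ from $\forall xR(x)$ via $R(t)$ is minimal for every term $t$. \qef
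\end{remark}

\section{Upper bounds}\label{s:upper}

Now let $S$ be finite, and let $P$ consist of $c$ and the parameters of $S$.
Let $n$ be the total length and $d$ the largest quantifier depth of the formulas in $S$.
Every formula contains a relation symbol, $\top$, or $\bot$, and every prefix $qx$ takes two symbols.
Hence $|P|\le n$ and $d<n/2$.
Local formulas have length at most $n$.

\begin{lemma}\label{l:size}
The closure $\bar S$ has at most $n^{d+1}$ members and can be listed in time $n^{d+O(1)}$.
\end{lemma}

\begin{proof}
For each member of $S$, print it and then treat its components recursively.
By induction on length, a formula $X$ of quantifier depth at most $e$ gives rise to at most $\lh(X)\,n^e$ entries.
Indeed, an atomic formula gives one entry, a binary combination of $A$ and $B$ gives at most $1+(\lh(A)+\lh(B))\,n^e$, and $qxA$ gives at most $1+n\cdot\lh(A)\,n^{e-1}$.
Each entry takes time polynomial in $n$.
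\end{proof}

\begin{theorem}\label{t:upper}
Whether $\Hy\vdash Q$ can be decided in time $n^{d+O(1)}$.
This is $O(n^n)$ in general, and it is polynomial if the number of quantifiers, or just the quantifier depth, is bounded.
\end{theorem}

\begin{proof}
Store $\bar S$ in a balanced search tree, so that finding a formula takes time polynomial in $n$.
List the inferences that consist of local formulas.
By (I) and (E), it suffices to try $O(n)$ candidates for each $X\in\bar S$: the inference $\bot\bs X$, and those that introduce $X$ from components or eliminate $X$ to a component.
Attach each listed inference to its premises.

Mark the hypotheses and the local axioms.
Whenever a formula is marked for the first time, examine the inferences attached to it, and mark the conclusion of each one whose premises are all marked.
In the end, the marked formulas are exactly those derivable from $\Hy$ within $\bar S$.
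By Theorem~\ref{t:local}, $Q$ is marked if and only if $\Hy\vdash Q$.

An inference has at most two premises and so is examined at most twice.
By Lemma~\ref{l:size}, the total time is $n^{d+O(1)}$.
Since $d<n/2$, this is $O(n^n)$.
\end{proof}

\section{Lower bounds}\label{s:lower}

As in \cite{GB}, the lower bounds need only Horn hypotheses and the query $\bot$, and they hold for many logics besides QPL.
A \emph{Horn clause} is a formula $A_1\to(A_2\to\cdots(A_j\to B)\cdots)$ with $j\ge0$ and with $A_1,\dots,A_j,B$ atomic.
We abbreviate it to $A_1,\dots,A_j\Rightarrow B$.
Its universal closure is a \emph{universal Horn sentence}.

\ph{Machines.}
Let $M$ be a deterministic Turing machine with one tape, whose cells are numbered $0,1,2,\dots$.
Cell~0 holds a marker $\#$ and is never visited.
Initially the head is at cell~1, and the marker is followed by the input $w$ and then by blanks $\square$; the input contains no blanks.
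The machine accepts by halting in a designated state while scanning a blank in cell~1.
A halting configuration repeats forever.
These conventions change neither PTime nor EXPTime.

Let $a(t,p)$ be the \emph{content} of cell $p$ at time $t$, that is, its symbol, paired with the state if the head is there.
There are finitely many possible contents.
One of them, $\yes$, is such that $M$ has accepted by time $t$ if and only if $a(t,1)=\yes$.
There is a function $f$ on triples of contents, depending only on $M$, such that
\[ a(t+1,p)=f\big(a(t,p-1),\,a(t,p),\,a(t,p+1)\big)\qquad\text{for }p\ge1. \]
Suppose that $M$ halts on $w$ within $T$ steps, and choose $m$ with $2^m>T+|w|+2$.

\ph{Clauses.}
We use two constants $0,1$ and write $\bar p$ for the $m$-tuple of binary digits of a number $p<2^m$.
The relation symbols, all of arity $2m$, are $\Succ$ and one symbol $R_\alpha$ for each content $\alpha$.
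In the following clauses, $x,x',y,y',y''$ are disjoint $m$-tuples of distinct variables, the $z_i$ are single variables, and $\alpha,\beta,\gamma$ range over the contents.
\begin{align}
&\Succ(z_1\dots z_i\,0\,1\dots1,\ z_1\dots z_i\,1\,0\dots0)\qquad(0\le i<m) \label{succ}\\
&R_{a(0,p)}(\bar0,\bar p)\qquad(0\le p\le|w|+2) \label{input}\\
&\Succ(y,y'),\ R_\square(\bar0,y)\ \Rightarrow\ R_\square(\bar0,y') \label{blank}\\
&R_\#(x,\bar0) \label{edge}\\
&\Succ(x,x'),\ \Succ(y,y'),\ \Succ(y',y''),\notag\\
&\qquad R_\alpha(x,y),\ R_\beta(x,y'),\ R_\gamma(x,y'')\ \Rightarrow\ R_{f(\alpha,\beta,\gamma)}(x',y') \label{step}\\
&R_{\yes}(x,\bar1)\ \Rightarrow\ \bot \label{acc}
\end{align}
Let $\Hy_w$ consist of the universal closures of these clauses.
Let $\Gr_w$ consist of all their instances obtained by replacing each variable with $0$ or $1$.

\begin{lemma}\label{l:sim}
If $M$ accepts $w$, then $\bot$ is derivable from $\Gr_w$ by $\to$E alone.
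Otherwise $\Hy_w\cup\Gr_w$ has a classical model.
\end{lemma}

\begin{proof}
The instances of \eqref{succ} are exactly the atoms $\Succ(\bar p,\overline{p+1})$ with $p+1<2^m$.
We show by induction on $t$ that $R_{a(t,p)}(\bar t,\bar p)$ is derivable from $\Gr_w$ by $\to$E whenever $t+p<2^m$.
For $t=0$, use \eqref{input} and then \eqref{blank} repeatedly.
For $t>0$ and $p=0$, use \eqref{edge}.
For $t,p>0$, the induction hypothesis covers cells $p-1,p,p+1$ at time $t-1$, and \eqref{step} applies.
If $M$ accepts, we thus derive $R_{\yes}(\bar T,\bar1)$, and \eqref{acc} gives $\bot$.

If $M$ does not accept, take the universe $\{0,1\}$ with each constant naming itself.
Let $\Succ(\bar p,\bar r)$ mean $r=p+1$, and let $R_\alpha(\bar t,\bar p)$ mean $a(t,p)=\alpha$.
Clauses \eqref{succ}--\eqref{step} then state true facts about the computation, and \eqref{acc} holds because $a(t,1)$ is never $\yes$.
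\end{proof}

Let $\Lg$ be any logic whose entailment relation is reflexive, monotone, transitive, and contained in classical entailment.
It \emph{admits} a rule if the premises of each instance entail the conclusion in $\Lg$.

\begin{theorem}\label{t:lower}\mbox{}
\begin{enumerate}
\item If $\Lg$ admits $\to$E and $\forall$E, then it is EXPTime hard to decide whether a finite set of universal Horn sentences entails $\bot$ in $\Lg$.
\item If $\Lg$ admits $\to$E, then it is PTime hard to decide whether a finite set of variable-free Horn clauses entails $\bot$ in $\Lg$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $M$ run in exponential time, so that $m$ can be taken polynomial in $|w|$.
The set $\Hy_w$ has $O(m+|w|)$ sentences of length $O(m)$ and can be printed in polynomial time.
By $\forall$E, it entails every member of $\Gr_w$.
By Lemma~\ref{l:sim}, it entails $\bot$ in $\Lg$ if and only if $M$ accepts $w$.

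(2) Let $M$ run in polynomial time, so that $m$ can be taken logarithmic in $|w|$.
Each clause has at most $5m$ variables, so a counter of $5m$ bits enumerates its instances, and $\Gr_w$ can be printed in logarithmic space.
By Lemma~\ref{l:sim}, $\Gr_w$ entails $\bot$ in $\Lg$ if and only if $M$ accepts $w$.
\end{proof}

\begin{proof}[Proof of the Main Theorem]
Theorem~\ref{t:upper} gives both upper bounds.
The rules of QPL are classically valid and include $\to$E and $\forall$E, so Theorem~\ref{t:lower} gives both lower bounds.
Its second part uses no quantifiers and hence serves for every $k\ge0$.
\end{proof}

\end{document}
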